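# Conservative Policy Optimization When Only the Baseline Provides Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

A conservative learner must improve on a baseline policy without falling behind it. The guarantees of Daoudi et al. (2023) for this problem assume a bounded Rényi divergence between every two policies of the class. Batch reinforcement learning needs much less, namely a bound on the divergence of one optimal policy from the baseline. We determine what can be achieved online under this weaker assumption. For a divergence of any order $1+\epsilon>1$, the minimax regret over $K$ episodes grows as $K^{(1+\epsilon)/(1+2\epsilon)}$. Importance weights of finite variance thus give $K^{2/3}$ in place of $\sqrt K$. For large classes, our bounds match up to a universal constant, including their dependence on the divergence, the class size and the baseline's suboptimality. The lower bound holds for unconstrained learners, while our algorithm is conservative with zero tolerance. Finally, in parameter-based exploration, we show that $\sqrt K$ regret can be recovered in expectation, but only at the cost of a median regret of order $K^{3/4}$.

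## 1 Introduction

When reinforcement learning (RL) is applied to a system that is already in service, the existing controller plays two roles. It sets the performance that the learner must maintain, and its trajectories carry information about other policies. If the controller is suboptimal, each of these trajectories also adds to the regret.

Daoudi et al. [1], building on [2, 3], use importance sampling to learn under such a constraint. Their algorithm COPTIMIST has a stated regret of $\widetilde O(K^{1/(1+\epsilon)})$ for $\epsilon\in(0,1]$, plus a term inversely proportional to the tolerance $\alpha$. Their Assumption 2 requires every policy of the class to *cover* every other one, in the sense of a bounded $(1+\epsilon)$-Rényi divergence. They argue that an online learner needs this uniformity because its future policies are not known in advance. The assumption is restrictive. It excludes any class with two deterministic policies that behave differently, even if the baseline randomizes over both. This leads to the following question:

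*What regret is achievable if the baseline covers an optimal policy and nothing else is assumed?*

We answer it with matching upper and lower bounds. Consider a large class of $N$ policies, a baseline with suboptimality gap of order $\Delta_b$, and an exponentiated divergence at most $v$. The minimax regret is of order

$$K\min\Big\{\Delta_b,\ \Big(\Delta_b^{\min\{\epsilon,1\}}\big(\tfrac{v\log N}{K}\big)^{\epsilon}\Big)^{\frac1{1+2\epsilon}}\Big\}$$

for every $\epsilon>0$ and every $\alpha\in[0,1]$. Uniform coverage is therefore unnecessary for conservative learning, but the rate of [1] cannot be kept without it, even when the baseline covers the whole class. The formula also quantifies how a good and informative baseline speeds up learning, an effect that [1, Sec. 5.2] observe empirically and leave for further study. We then treat parameter-based exploration, where expected and high-probability regret turn out to have different exponents.

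**Related Work.** Conservative bandits were introduced in [4], and [5] gives upper and lower bounds for several other models. Both papers save a budget before exploring, as we do. Running the baseline until off-policy evaluation certifies an improvement is the approach of [6, 7].

Online policy optimization with importance sampling is studied in [3, 8, 9]. The bounds there depend on the diameter or capacity of the whole class. If all policies have weights at most $W$ relative to one distribution, EXP4 has regret $O(\sqrt{WK\log N})$ [10, 11]. These are the closest upper bounds to ours, and truncating the weights in them already suggests our exponent of $K$. They do not address single-policy coverage, the baseline gap or the constraint.

Single-policy coverage is standard in batch learning [12, 13], and we use the logarithmic smoothing estimator of [13]. Policy finetuning [14] and hybrid RL [15, 16] combine a reference policy with online interaction. They measure sample complexity or treat the reference data as free.

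Rates of $K^{2/3}$ caused by costly information are known for feedback graphs [17] and sparse linear bandits [18]. Our lower bound rests on the same tension. To obtain its $\log N$ factor, we adapt the random-advice constructions of [19, 20]. We know of no earlier tight regret bound under a moment condition on the baseline's importance weights.

## 2 Notation

We consider a finite-horizon MDP with arbitrary state and action spaces and possibly random rewards. A trajectory $\tau$ has return $f(\tau)\in[0,1]$. A policy $\pi$ induces a trajectory density $q_\pi$ and has performance $J(\pi)=\mathbb E_\pi[f(\tau)]$.

The learner is given a class $\Pi$ of at most $N$ policies, a baseline $\pi_b$ with density $q_b$, and the value $J_b=J(\pi_b)$. We write $J^\star=\max_{\pi\in\Pi}J(\pi)$ and $\Delta_b=J^\star-J_b$.

Ratios of trajectory densities are products of ratios of action probabilities, so they can be computed without knowing the MDP. Let $w_\pi=q_\pi/q_b\in[0,\infty]$. The exponentiated Rényi divergence

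$$d_{1+\epsilon}(\pi\|\pi_b)=\big(\mathbb E_\pi[w_\pi^{\epsilon}]\big)^{1/\epsilon}$$

is at least 1 and nondecreasing in $\epsilon$. For fixed $K$, $\epsilon>0$ and $v\ge1$, we set $\bar\epsilon=\min\{\epsilon,1\}$ and

$$\rho(G,L)=\Big(G^{\bar\epsilon}\,(vL/K)^{\epsilon}\Big)^{\frac{1}{1+2\epsilon}}. \tag{1}$$

## 3 Conservative Exploration with Baseline Coverage

In episode $k$ the learner runs a policy $\pi_k$ and observes a trajectory $\tau_k$. Its regret is $R(K)=\sum_{k\le K}(J^\star-J(\pi_k))$. The conservative condition with tolerance $\alpha$ is

$$\forall k\le K,\qquad \sum_{l=1}^kJ(\pi_l)\ge(1-\alpha)\,kJ_b. \tag{2}$$

Our algorithm enforces the strictest case, $\alpha=0$. It finds a policy that beats the baseline, runs that policy to save a budget, and then spends the budget on exploration.

**Certifying an improvement.** For a confidence level $\delta\in(0,1)$, let

$$L=\log\frac{7NK}{\delta},\qquad r_n=\Big(\frac{vL}{n}\Big)^{\frac{\bar\epsilon}{1+\bar\epsilon}},\qquad \lambda_n=\frac{L}{nr_n}.$$

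After $n$ baseline episodes, we use the lower confidence bound

$$\underline J_n(\pi)=\frac1{n\lambda_n}\Big(\sum_{i=1}^n\log\big(1+\lambda_nw_\pi(\tau_i)f(\tau_i)\big)-L\Big). \tag{3}$$

**Combining optimism and pessimism.** The exploration stage is a variant of EXP4 [21]. It keeps a distribution $p$ on $\Pi$ and draws trajectories from $\mu=\beta q_b+(1-\beta)\sum_\pi p(\pi)q_\pi$. After observing $\tau$, it computes $z_\pi=\eta f(\tau)q_\pi(\tau)/\mu(\tau)$, multiplies $p(\pi)$ by

$$u_\pi=\begin{cases}1/(1-z_\pi)&\text{if }w_\pi(\tau)\le M,\\ 1+z_\pi&\text{if }w_\pi(\tau)>M,\end{cases} \tag{4}$$

and renormalizes.

The first case is optimistic, like the bonus of EXP4.P [22]. This is affordable because, on trajectories of weight at most $M$, the class behaves as if there were $M$ actions. The second case is pessimistic, so a policy gains nothing from being poorly covered. Only the optimal policy's pessimism has to be paid for, and the baseline episodes keep it small.

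---

**Algorithm 1** Certify, Save, Explore

**Input:** $\Pi,\pi_b,J_b,K,\epsilon,v,\delta$. The algorithm halts after $K$ episodes, whichever stage it is in.

1. **Certify.** For $n=1,2,\dots$, run $\pi_b$, choose $\hat\pi\in\arg\max_{\pi\in\Pi}\underline J_n(\pi)$, and set $g=\min\{1,\underline J_n(\hat\pi)-J_b\}$. Stop when $g\ge3r_n$.
2. **Save.** Set $\rho=\rho(g,L)$. Run $\hat\pi$ for $\lceil26K\rho/g\rceil$ episodes.
3. **Explore.** Set $\beta=\rho/g$, $M=K\rho^2/L$ and $\eta=\rho/(2M)$, and let $p$ be uniform. In each episode, run $\pi_b$ with probability $\beta$ and otherwise a policy drawn from $p$. Then apply (4). If the sum of $J_b-f(\tau)$ over this stage exceeds $24K\rho$, abort and run $\hat\pi$ in all remaining episodes.

---

### 3.1 Theoretical Guarantees

**Assumption 1.** *The gap $\Delta_b$ is positive.*

**Assumption 2.** *Some $\pi^\star\in\Pi$ with $J(\pi^\star)=J^\star$ satisfies $d_{1+\epsilon}(\pi^\star\|\pi_b)\le v$.*

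When $\pi_b\in\Pi$, as in [2], the assumption of [1] imposes this bound on all ordered pairs of policies. We keep one pair.

**Theorem 3.1.** *In every MDP, with probability at least $1-\delta$, Alg. 1 satisfies (2) with $\alpha=0$. Under Asm. 1 and 2, on the same event,*

$$R(K)\le K\min\{\Delta_b,\ 57\,\rho(\Delta_b,L)\}.$$

In particular, a wrong value of $v$ or $\epsilon$ can increase the regret but does not affect safety.

The lower bound applies to all learners, including those that ignore (2) and run policies outside $\Pi$.

**Theorem 3.2.** *Let $\epsilon>0$, $v\ge2^{1+1/\bar\epsilon}$, $G\in[1/K,1]$ and $N\ge4K$. Set $\ell=\max\{1,\log(N/(8K^2))\}$. There are a class $\Pi$ of at most $N$ policies, a baseline, and a finite family of horizon-2 MDPs with the following properties.*

- *The MDPs share the same transitions and the same $J_b$, and each has $\Delta_b\in[G/16,G/8]$.*
- *Every $\pi\in\Pi$ satisfies $d_{1+\epsilon}(\pi\|\pi_b)\le v$.*
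- *For every learner, there is an MDP in the family in which, with probability at least $1/4$,*

$$R(K)\ge\frac{K}{432}\min\{G,\rho(G,\ell)\}.$$

Regret is nonnegative in these MDPs, so the bound also holds in expectation, up to a factor 4.

Suppose further that $N\ge8K^3$ and $1/N\le\delta<1/4$. Then $\ell\ge\frac16\log N$ and $L\le3\log N$. Hence, over instances with $\Delta_b\le G$, the best regret that can be guaranteed together with (2), with probability $1-\delta$, is

$$\Theta\big(K\min\{G,\rho(G,\log N)\}\big)\qquad\text{for every }\alpha\in[0,1],$$

with universal constants. For any $N\ge4K$, the two bounds are within a factor $O(\sqrt L)$. Some condition on $N$ is necessary, since an ordinary bandit algorithm has expected regret $O(\sqrt{NK})$.

**Higher moments.** Committing to $\hat\pi$ after $n$ baseline episodes guarantees regret $n\Delta_b+3Kr_n$. For $\epsilon\le1$, the best choice of $n$ matches Thm. 3.2, so a single batch improvement step is minimax optimal. For $\epsilon>1$, this guarantee stays at $K^{2/3}$, because $r_n$ does not improve beyond $n^{-1/2}$. The minimax exponent, however, keeps decreasing towards $1/2$. Moments above the second improve the online rate although they leave the batch rate unchanged.

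**Compact classes.** As in [1, Asm. 3], let $\Pi$ be parametrized by a box in $\mathbb R^d$ on which $J$ is Lipschitz. If the baseline covers every policy, we can run Alg. 1 on a grid of accuracy $1/K$. This gives $L=\widetilde O(d)$ and adds at most 1 to the regret. The exponent $(1+\epsilon)/(1+2\epsilon)$ remains optimal whenever $d>1+1/\epsilon$ (App. B.3).

**Unknown order.** Alg. 1 takes $\epsilon$ as an input, and this cannot be avoided.

**Proposition 3.3.** *For every positive integer $S\le K/2$, there are a baseline, a class of $S^2+1$ policies and a family of MDPs in which $d_2(\pi\|\pi_b)\le6$ for all $\pi\in\Pi$. In one member $\mathcal M_0$, the optimal policy has weights at most 2. A learner with $R(K)\le S^2/128$ with probability at least $3/4$ in $\mathcal M_0$ has $R(K)\ge K/(16S)$ with probability at least $1/4$ in another member.*

Thus regret $K^a$ on instances with bounded optimal weights forces regret of order $K^{1-a/2}$ for $\epsilon=1$. No learner is optimal both for $\epsilon=1$ and for some $\epsilon>1$.

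**Proof sketch.** The regret of the exploration stage has four terms: $L/\eta$ for identifying a policy, $\eta MK$ for optimism, $\beta\Delta_bK$ for baseline episodes, and $Kg^{\bar\epsilon}(v/M)^\epsilon$ for pessimism. Our parameters make each of them of order $K\rho$ (App. A).

For the lower bound, one rewarding action is hidden among $A$ costly actions in one of $S$ contexts. A policy that takes this action has large weights only with probability $1/S$, so the divergence bound allows $A\approx vS^{1/\epsilon}$. With constant reward gaps, searching costs $SA$ and not searching costs $K/S$. Balancing the two gives the exponent (App. B).

## 4 Extension to Parameter-Based Exploration

The experiments with COPTIMIST in [1] use hyperpolicies. A hyperpolicy $\nu$ draws a parameter $\theta\sim\nu$ and runs the corresponding policy, so that $J(\nu)=\mathbb E_\nu[J(\theta)]$. Regarding $\theta$ as part of the trajectory, we have $w_\nu=d\nu/d\nu_b$, and Thm. 3.1 applies unchanged.

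In this setting the learner can also run a past parameter again. Consider *subsampled greedy*. It runs the baseline for $m$ episodes, which draws $\theta_1,\dots,\theta_m$, and afterwards always runs the $\theta_i$ with the largest average return. This algorithm is known, and so is its analysis through averages that never cross a level [23, 24]. We prove a guarantee against every hyperpolicy, analogous to the full-information $\chi^2$ bound of [25].

**Theorem 4.1.** *Let $d_{1+\epsilon}(\nu\|\nu_b)\le v$, and let $R_\nu=\sum_{k\le K}(J(\nu)-J(\pi_k))$. Subsampled greedy satisfies*

$$\mathbb E[R_\nu]\le m+7K(v/m)^{\bar\epsilon}.$$

*With probability at least $1-\delta$, it also satisfies*

$$R_\nu\le m+K\Big(\frac{v\log(2/\delta)}{m}\Big)^{\frac{\epsilon}{1+\epsilon}}+\sqrt{\tfrac K2\log\tfrac2\delta}.$$

Neither bound involves the size or dimension of the class. The first recovers the rate of [1] in expectation, and this can be done conservatively.

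**Corollary 4.2.** *Let $m=\lceil Kr_K\rceil$. In Alg. 1, let the second stage last $\lceil3m/g\rceil$ episodes, and replace the third by subsampled greedy. Then (2) holds with $\alpha=0$ with probability at least $1-\delta$. Under Asm. 1 and 2, $\mathbb E[R(K)]\le19m+\delta K$.*

Both bounds of Thm. 4.1 are tight.

**Theorem 4.3.** *Let $m$ be an integer with $m\ge v\ge2^{1+1/\bar\epsilon}$. There are a baseline, a finite class of hyperpolicies that all satisfy $d_{1+\epsilon}(\nu\|\nu_b)\le v$, and a family of instances with a common $J_b$ and $\Delta_b>0$. In one instance $\mathcal M_0$ regret is always nonnegative, and the following statements hold for every learner.*

*(a) If $R(K)\le m$ with probability at least $3/4$ in $\mathcal M_0$, then in another instance, with probability at least $5/8$,*

$$R(K)\ge2^{-13}K(v/m)^{\frac{\epsilon}{1+\epsilon}}-1.$$

*(b) If $m=K$, then $\mathbb E[R(K)]\ge2^{-14}K(v/K)^{\epsilon/(1+\epsilon)}$ in some instance.*

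For $\epsilon>1$, part (b) is superseded by the $\Omega(\sqrt{vK})$ lower bound for $\lfloor v\rfloor$-armed bandits [21], applied with a uniform baseline. Optimizing $m$ gives the following minimax rates in $K$, up to logarithms.

| Setting | With high probability | In expectation |
|---|---|---|
| General policies | $K^{(1+\epsilon)/(1+2\epsilon)}$ | $K^{(1+\epsilon)/(1+2\epsilon)}$ |
| Hyperpolicies, parameters can be rerun | $K^{(1+\epsilon)/(1+2\epsilon)}$ | $K^{1/(1+\bar\epsilon)}$ |

The two entries of the last row cannot be attained together. Take $\epsilon=1$ and fix $v$. By Markov's inequality, a learner with expected regret $O(\sqrt K)$ meets the hypothesis of (a) with $m=O(\sqrt K)$. Its median regret is therefore $\Omega(K^{3/4})$ on some instance. The mean is small only because a minority of runs find a parameter that beats every hyperpolicy in the class.

## 5 Conclusion

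We determined the minimax regret of conservative policy optimization when uniform coverage is replaced by coverage of one optimal policy. The conservative constraint then costs only a constant factor, while the loss of uniform coverage changes the exponent. Rerunning parameters restores the exponent in expectation only. Alg. 1 enumerates the class, and attaining its guarantee with an optimization oracle remains open.

# Appendix

## A Regret Analysis of Algorithm 1

Let $\mathbb E_k$ denote expectation given the episodes before $k$. We use two standard inequalities.

**(M)** If $U_k>0$ are adapted and $\mathbb E_k[U_k]\le e^{a_k}$ with $a_k$ predictable, then for fixed $n$, $\sum_{k\le n}\log U_k\le\sum_{k\le n}a_k+L$ with probability at least $1-e^{-L}$. This is Markov's inequality for $\prod_kU_ke^{-a_k}$.

**(H)** With probability at least $1-2e^{-L}$, $\big|\sum_{l\le k}(f(\tau_l)-J(\pi_l))\big|\le\sqrt{KL/2}$ for all $k\le K$. Each side fails with probability at most $e^{-L}$. This is the maximal Azuma–Hoeffding inequality.

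We also use, for $y\ge0$,

$$\frac1{1+y}=1-y+\frac{y^2}{1+y}\le1-y+y^{1+\bar\epsilon}. \tag{5}$$

### A.1 Technical lemmas

**Lemma A.1.** *If $\rho(G,L)\le G\le1$, then $r_K\le\rho(G,L)$. If $r_K\le1$, then $Kr_K\ge\sqrt{KL}\ge L\ge1$.*

*Proof.* Write $\rho=\rho(G,L)$. Using $G\ge\rho$ in (1) gives $\rho^{1+2\epsilon-\bar\epsilon}\ge(vL/K)^\epsilon$. Since $\epsilon/(1+2\epsilon-\bar\epsilon)=\bar\epsilon/(1+\bar\epsilon)$, the first claim follows. If $r_K\le1$, then $vL\le K$, and the second claim follows from $\bar\epsilon/(1+\bar\epsilon)\le1/2$. □

**Lemma A.2.** *The following statements hold together with probability at least $1-K(N+1)e^{-L}$.*

*(a) If the first stage stops, then $J(\hat\pi)\ge J_b+g>J_b$.*

*(b) Under Asm. 1 and 2, the first stage has regret at most $1+6Kr_K$. If it stops, then $g\le\Delta_b\le2g$.*

*Proof.* Draw $K$ baseline trajectories in advance. Fix $n$ and $\pi$, and let $y=\lambda_nw_\pi f$. Since $\mathbb E_{\pi_b}[1+y]\le1+\lambda_nJ(\pi)$, (M) gives $\underline J_n(\pi)\le J(\pi)$. A union bound over $n$ and $\pi$ proves (a).

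Under Asm. 2, $q_{\pi^\star}$ is absolutely continuous with respect to $q_b$. For $\pi=\pi^\star$ we thus have

$$\mathbb E_{\pi_b}[y]=\lambda_nJ^\star,\qquad \mathbb E_{\pi_b}[y^{1+\bar\epsilon}]\le\lambda_n(\lambda_nv)^{\bar\epsilon}=\lambda_nr_n.$$

Applying (5) and (M) to $1/(1+y)$ gives

$$\underline J_n(\pi^\star)\ge J^\star-r_n-\frac{2L}{n\lambda_n}=J^\star-3r_n.$$

After a further union bound over $n$, the value of $g$ at every step $n$ lies in $[\Delta_b-3r_n,\Delta_b]$. Stopping therefore implies $\Delta_b\le2g$. Not stopping at step $n$ implies $\Delta_b<6r_n$, so $n\Delta_b\le6nr_n\le6Kr_K$. The last episode of the stage adds at most 1. □

The third stage is reached only if $26K\rho/g<K$. In that case $\beta<1/26$, and Lemma A.1 gives

$$K\rho\ge\sqrt{KL}\ge L\ge1. \tag{6}$$

Moreover, $z_\pi\le\eta w_\pi/\beta=gw_\pi/(2M)$. Hence $z_\pi\le1/2$ in the first case of (4), and the update is well defined.

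**Lemma A.3.** *Suppose Asm. 2 holds, $g\le\Delta_b\le2g$, and the third stage is reached. If that stage is run for $K$ episodes without the abort rule, its regret is at most $23K\rho$ with probability at least $1-3e^{-L}$.*

*Proof.* Index the episodes of the stage by $k\le K$. Let $p_k$, $\mu_k$ and $u_{k,\pi}$ be the quantities used in episode $k$, and put $J_k=\sum_\pi p_k(\pi)J(\pi)$. Split $z_\pi=x_\pi+y_\pi$, where $x_\pi=z_\pi\mathbf 1\{w_\pi\le M\}$. All $p_k(\pi)$ are positive, so $\mathbb E_k[z_\pi]=\eta J(\pi)$.

*The average policy.* Since $x_\pi\le1/2$, we have $u_{k,\pi}\le1+z_\pi+2x_\pi^2$. Also,

$$x_\pi\le\eta M\frac{q_b}{\mu_k},\qquad \sum_\pi p_k(\pi)z_\pi\le\frac\eta{1-\beta}\le2\eta.$$

As $\mathbb E_k[q_b/\mu_k]=1$, these give $\mathbb E_k\sum_\pi p_k(\pi)x_\pi^2\le2\eta^2M=\eta\rho$. Therefore

$$\mathbb E_k\sum_\pi p_k(\pi)u_{k,\pi}\le\exp(\eta J_k+2\eta\rho). \tag{7}$$

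*The optimal policy.* By (5), $1/u_{k,\pi}\le1-z_\pi+y_\pi^{1+\bar\epsilon}$. On the event $w_\pi>M$,

$$y_\pi^{\bar\epsilon}\le(gw_\pi/M)^{\bar\epsilon}\le g^{\bar\epsilon}(w_\pi/M)^{\epsilon}.$$

The remaining factor $y_{\pi^\star}\le\eta q_{\pi^\star}/\mu_k$ changes the measure to $q_{\pi^\star}$. By Asm. 2, $M=K\rho^2/L$ and (1),

$$\mathbb E_k[y_{\pi^\star}^{1+\bar\epsilon}]\le\eta g^{\bar\epsilon}(v/M)^\epsilon=\eta\rho.$$

Therefore

$$\mathbb E_k[1/u_{k,\pi^\star}]\le\exp(-\eta J^\star+\eta\rho). \tag{8}$$

*Combining the two.* The normalizing constants telescope:

$$\prod_k\sum_\pi p_k(\pi)u_{k,\pi}=\frac1{|\Pi|}\sum_\pi\prod_ku_{k,\pi}\ge\frac1N\prod_ku_{k,\pi^\star}.$$

Apply (M) to (7) and to (8), and recall that $\eta=L/(2K\rho)$. We obtain

$$\sum_k(J^\star-J_k)\le\frac{\log N+2L}{\eta}+3K\rho\le9K\rho.$$

Finally, let $X_k=J^\star-J(\pi_k)\in[0,1]$. Then $\sum_k\mathbb E_k[X_k]\le\beta\Delta_bK+9K\rho\le11K\rho$. Since $\mathbb E_k[e^{X_k}]\le\exp(2\mathbb E_k[X_k])$, a third use of (M) gives $\sum_kX_k\le22K\rho+L$. By (6), this is at most $23K\rho$. □

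### A.2 Proof of Theorem 3.1

Conditionally on the first two stages, the third stage up to an abort is a prefix of the run in Lemma A.3. We work on the events of Lemma A.2, of (H) for that run, and, under the assumptions, of Lemma A.3. The total failure probability is at most $(KN+K+5)e^{-L}\le\delta$.

*Safety.* In the first two stages, every policy is at least as good as the baseline. A completed second stage earns a surplus of at least $26K\rho$. During exploration, the abort rule keeps every partial sum of $J_b-f(\tau_k)$ at most $24K\rho+1$. By (H) and (6), every partial sum of $J_b-J(\pi_k)$ is then at most $26K\rho$. After an abort, $\hat\pi$ only adds surplus. This proves (2) with $\alpha=0$, which also gives $R(K)\le K\Delta_b$.

*Regret.* Let $\rho_b=\rho(\Delta_b,L)$. By the last inequality, we may assume $\rho_b\le\Delta_b$. Then $r_K\le\rho_b$ and $K\rho_b\ge1$ by Lemma A.1, and $\rho\le\rho_b$ because $g\le\Delta_b$.

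- The first stage costs at most $7K\rho_b$.
- In the second stage, each episode costs $J^\star-J(\hat\pi)\le\Delta_b-g\le g$. The total is at most $26K\rho+1\le27K\rho_b$.
- Every prefix of the third stage costs at most $23K\rho$, since $X_k\ge0$. By (H), (6) and $J_b\le J^\star$, the sum tested by the abort rule stays at most $24K\rho$, so no abort occurs.

These costs add up to at most $57K\rho_b$. □

## B Lower Bounds

### B.1 The instances

Fix positive integers $S,A,B$ and numbers $0<\gamma\le\Gamma\le1/8$. The initial state has a single action with reward zero. It leads to a uniformly random state $(s,\xi)\in[S]\times\{\pm1\}^B$. The actions there are $0$ and the pairs $(a,\sigma)\in[A]\times\{\pm1\}$.

The baseline takes action 0 with probability $1/2$ and each other action with probability $1/(4A)$. The class contains the policy $\pi_0$, which always takes action 0. For each $(s,a,j)\in[S]\times[A]\times[B]$, it also contains the policy $\pi_{s,a,j}$, which takes $(a,\xi_j)$ in context $s$ and action 0 elsewhere. Thus $|\Pi|=1+SAB$, and

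$$\mathbb E_\pi[w_\pi^\epsilon]\le2^\epsilon+(4A)^\epsilon/S\qquad\text{for all }\pi\in\Pi. \tag{9}$$

Rewards are Bernoulli. In $\mathcal M_0$, action 0 has mean $1/2$ and all other actions have mean $p_0=1/2-\gamma$. Call $c=(s,a)$ a *cell*. The MDP $\mathcal M_{c,j}$ differs from $\mathcal M_0$ only in this cell: action $(a,\sigma)$ in state $(s,\xi)$ has mean $p_0+(\gamma+\Gamma)\sigma\xi_j$.

All these MDPs have $J_b=(1-\gamma)/2$. In $\mathcal M_0$ we have $J^\star=1/2$, and in $\mathcal M_{c,j}$ we have $J^\star=1/2+\Gamma/S$. No policy outside $\Pi$ does better.

An episode *visits* $c=(s,a)$ if its context is $s$ and its action is $(a,\pm1)$. Let $n_c$ be the number of visits. Let $\tilde n_c$ be the sum over $k$ of the probability that $\pi_k$ visits $c$. Then

$$R(K)=\gamma\sum_c\tilde n_c\ \text{ in }\mathcal M_0,\qquad R(K)\ge\Gamma\Big(\frac KS-\tilde n_c\Big)\ \text{ in }\mathcal M_{c,j}. \tag{10}$$

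We write $\mathbb P_0$ and $\mathbb P_{c,j}$ for the laws of the interaction.

### B.2 Technical lemmas

For $t>0$, let $E_c=\{n_c\le t,\ \tilde n_c\le t\}$ and $R_0=\gamma SAt/16$.

**Lemma B.1.** *If $\mathbb P_0(R(K)\le R_0)\ge3/4$, then $\mathbb P_0(E_c)\ge5/8$ for some cell $c$.*

*Proof.* Let $n'_c$ and $\tilde n'_c$ count only the episodes $k$ with $R(k)\le R_0$. This condition is determined once $\pi_k$ is chosen, so $\mathbb E_0[n'_c]=\mathbb E_0[\tilde n'_c]$. By (10), $\sum_c\tilde n'_c\le R_0/\gamma$. Hence some cell satisfies

$$\mathbb E_0[n'_c+\tilde n'_c]\le\frac{2R_0}{\gamma SA}=\frac t8.$$

By Markov's inequality, $n'_c+\tilde n'_c\le t$ with probability at least $7/8$. On the event $R(K)\le R_0$, the primed and unprimed counts agree. □

**Lemma B.2.** *Let $1\le\ell\le\max\{1,\log(B/K)\}$ and $t\le\ell/(54\Gamma^2)$. If $\mathbb P_0(E_c)\ge5/8$, then $\mathbb P_{c,j}(E_c)\ge1/4$ for some $j$.*

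*Proof.* Let $I_k$ indicate that episode $k$ is among the first $\lfloor t\rfloor$ visits to $c$. Let $\xi_k$, $\sigma_k$ and $Y_k$ be its sign vector, chosen sign and reward. Define

$$\zeta_k=\frac{(\gamma+\Gamma)(Y_k-p_0)}{p_0(1-p_0)},\qquad \Lambda_{k,j}=\prod_{i\le k}(1+I_i\sigma_i\xi_{i,j}\zeta_i),\qquad \bar\Lambda_k=\frac1B\sum_j\Lambda_{k,j}.$$

On $E_c$, the likelihood ratio of $\mathbb P_{c,j}$ to $\mathbb P_0$ equals $\Lambda_{K,j}$.

Under $\mathbb P_0$, condition on the past, the state and the action. If $I_k=1$, then $\zeta_k$ has mean zero and variance

$$\chi=\frac{(\gamma+\Gamma)^2}{p_0(1-p_0)}\le18\Gamma^2<\frac12.$$

So $\Lambda_{k,j}$ and $\Lambda_{k,j}^2(1+\chi)^{-\sum_{i\le k}I_i}$ are martingales of mean one. It follows that $\mathbb E_0[\Lambda_{k,j}^2]\le e^{\chi t}\le e^{\ell/3}$.

We claim that $\operatorname{Var}_0(\bar\Lambda_K)\le1/2$. If $\ell=1$, convexity gives $\operatorname{Var}_0(\bar\Lambda_K)\le e^{1/3}-1<1/2$. If $\ell>1$, then $K/B\le e^{-\ell}$, and we use the increments

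$$\bar\Lambda_k-\bar\Lambda_{k-1}=I_k\sigma_k\zeta_k\cdot\frac1B\sum_j\Lambda_{k-1,j}\,\xi_{k,j}.$$

Square this identity, integrate out the reward, and bound $I_k\le1$. This removes the learner's choice of action from the expression. The signs $\xi_{k,j}$ are uniform, mutually independent and independent of the past, so

$$\mathbb E_0[(\bar\Lambda_k-\bar\Lambda_{k-1})^2]\le\frac{\chi}{B^2}\sum_j\mathbb E_0[\Lambda_{k-1,j}^2]\le\frac{\chi e^{\ell/3}}B.$$

Summing over $k$ gives $\operatorname{Var}_0(\bar\Lambda_K)\le\chi e^{-2\ell/3}<1/2$, which proves the claim. Finally,

$$\frac1B\sum_j\mathbb P_{c,j}(E_c)=\mathbb E_0[\bar\Lambda_K\mathbf 1_{E_c}]\ge\mathbb P_0(E_c)-\tfrac12\mathbb E_0|\bar\Lambda_K-1|\ge\frac58-\frac1{2\sqrt2}>\frac14.\qquad\square$$

### B.3 Proofs of the lower bounds

Take $t=\min\{\ell/(54\Gamma^2),\,K/(2S)\}$. The two lemmas and (10) give

$$\mathbb P_0\Big(R(K)\le\frac{\gamma SAt}{16}\Big)\ge\frac34\quad\Longrightarrow\quad\max_{c,j}\ \mathbb P_{c,j}\Big(R(K)\ge\frac{K\Gamma}{2S}\Big)\ge\frac14. \tag{11}$$

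*Proof of Theorem 3.2.* Let $\bar\rho=\min\{G,\rho(G,\ell)\}$. Put $\kappa=G$ if $\epsilon\ge1$ and $\kappa=1$ otherwise. Then $\bar\rho\le G\le\kappa\le1$ and $G^\epsilon\kappa^{1-\epsilon}=G^{\bar\epsilon}$. Choose

$$\gamma=\frac G8,\qquad\Gamma=\frac\kappa8,\qquad S=\Big\lceil\frac{2\kappa}{\bar\rho}\Big\rceil,\qquad B=\Big\lfloor\frac N{4K}\Big\rfloor,$$

$$A=\max\{1,\lfloor x\rfloor\},\qquad\text{where } x=\frac{K\bar\rho^2\kappa}{4G\ell}.$$

*Gap.* Since $2\kappa/\bar\rho\le S\le3\kappa/\bar\rho$, we have $\Gamma/S\in[\bar\rho/24,\bar\rho/16]$. The gap equals $\gamma/2$ or $\gamma/2+\Gamma/S$, so it lies in $[G/16,G/8]$.

*Coverage.* The inequality $\bar\rho^{1+2\epsilon}\le G^{\bar\epsilon}(v\ell/K)^\epsilon$ is equivalent to $4x\le v(\kappa/\bar\rho)^{1/\epsilon}$. As $v\ge4$, we also get $4A\le v(\kappa/\bar\rho)^{1/\epsilon}$. Hence $(4A)^\epsilon/S\le v^\epsilon/2$. The hypothesis on $v$ gives $2^\epsilon\le v^\epsilon/2$. By (9), every policy has divergence at most $v$.

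*Class size.* From $G\ge1/K$ and (1) we get $\bar\rho\ge1/K$, so $S\le3K$. Also $Sx\le K$. Thus $SA\le3K$ and $|\Pi|\le4KB\le N$. Moreover $B/K\ge N/(8K^2)$, so $\ell$ is admissible in Lemma B.2.

*Regret.* Using $A\ge\max\{1,x/2\}$,

$$\frac{\gamma SAt}{16}=\min\Big\{\frac{\gamma SA\ell}{864\,\Gamma^2},\frac{\gamma AK}{32}\Big\}\ge\min\Big\{\frac{K\bar\rho}{432},\frac{KG}{256}\Big\}=\frac{K\bar\rho}{432}.$$

If the premise of (11) fails, the claim holds in $\mathcal M_0$. Otherwise it holds in some $\mathcal M_{c,j}$, because $K\Gamma/(2S)\ge K\bar\rho/48$. □

*Proof of Proposition 3.3.* Take $A=S$, $B=\ell=1$ and $\gamma=\Gamma=1/8$. Then $t\ge1$, and (9) gives $d_2\le6$. Apply (11). □

**Compact classes.** Fix $\epsilon$, $v$ and $d>1+1/\epsilon$. Take $G=1$ and $N=4K$ in the proof of Thm. 3.2. Then $B=1$, $A\le vS^{1/\epsilon}$, and $S\to\infty$ with $K$. For large $K$ we therefore have $SA\le S^d$.

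Tile $[-1,1]^d$ with $S^d$ cubes of half-side $1/S$. Assign to each cell $c$ its own cube, with center $\theta_c$. A parameter $\theta$ in that cube follows $\pi_{c,1}$ with probability $1-S\|\theta-\theta_c\|_\infty$, and $\pi_0$ otherwise. All other parameters follow $\pi_0$.

Since $|J(\pi_{c,1})-J(\pi_0)|\le1/S$, the performance is 1-Lipschitz. The divergence bound is preserved because $\int q^{1+\epsilon}q_b^{-\epsilon}$ is convex in $q$. The value $J^\star$ is unchanged, so the lower bound still applies.

## C Analysis of Parameter-Based Exploration

### C.1 Technical lemmas

For each $\theta_i$, draw an infinite sequence of independent returns in advance. Let $Z_i$ be the infimum of their running averages, and let $Z=\max_{i\le m}Z_i$. Define

$$\phi(z)=m\,\mathbb E_{\nu_b}[(J(\theta)-z)_+].$$

This function is Lipschitz and nonincreasing, with $\phi(1)=0$.

**Lemma C.1.** *Subsampled greedy satisfies $\sum_{l\le k}f(\tau_l)\ge kZ-m$ for all $k$. Moreover, $\mathbb P(Z<z)\le e^{-\phi(z)}$ for all $z\le1$.*

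*Proof.* The first claim is trivial for $k\le m$. After episode $m$, the largest running average is always at least $Z$. So if $\theta_i$ has been run $T_i$ times, its first $T_i-1$ returns sum to at least $(T_i-1)Z$. Summing over $i$ gives a total of at least $(k-m)Z$.

The second claim is trivial unless $z\in(0,1)$. Running averages $\bar X_n$ of i.i.d. nonnegative variables form a reverse martingale, so Doob's inequality gives $\mathbb P(\sup_n\bar X_n>x)\le\mathbb E[X_1]/x$. Apply this to one minus the returns of $\theta_i$, with $x=1-z$. It yields $\mathbb P(Z_i\ge z\mid\theta_i)\ge(J(\theta_i)-z)_+$. By independence, $\mathbb P(Z<z)\le(1-\phi(z)/m)^m$. □

**Lemma C.2.** *If $V=d_2(\nu\|\nu_b)$ is finite, then $J(\nu)-\mathbb E[Z]\le3V/m$.*

*Proof.* By Lemma C.1,

$$J(\nu)-\mathbb E[Z]\le\int_0^1D(z)\,dz,\qquad\text{where } D(z)=\nu(J>z)-1+e^{-\phi(z)}.$$

Choose $z_0\in[0,1]$ with $\phi(z_0)=\log2$, or $z_0=0$ if $\phi(0)<\log2$.

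For $z<z_0$ we have $e^{-\phi(z)}\le1/2$, so $D(z)>0$ requires $\nu(J>z)>1/2$. In that case Cauchy–Schwarz gives $\nu_b(J>z)\ge1/(4V)$. Since $D\le e^{-\phi}$ and $-\phi'(z)=m\,\nu_b(J>z)$ almost everywhere, we get $D\le\frac{4V}m(e^{-\phi})'$ almost everywhere on $[0,z_0)$. Hence $\int_0^{z_0}D\le2V/m$.

For $z\ge z_0$ we have $\phi\le\log2$, so $1-e^{-\phi}\ge\phi/2$. Let $\sigma^2=\mathbb E_{\nu_b}[(J-z_0)_+^2]$. Then $\int_{z_0}^1\phi=m\sigma^2/2$, and by Cauchy–Schwarz,

$$\int_{z_0}^1D\le\mathbb E_\nu[(J-z_0)_+]-\frac{m\sigma^2}4\le\sqrt V\sigma-\frac{m\sigma^2}4\le\frac Vm.\qquad\square$$

### C.2 Proofs of the theorems

*Proof of Theorem 4.1.* Write $w=w_\nu$ and $u=\nu(w>m)$. Let $\nu'$ have density $w\mathbf 1\{w\le m\}+u$ with respect to $\nu_b$. Then $J(\nu')\ge J(\nu)-u$ and $d_2(\nu'\|\nu_b)\le\mathbb E_\nu[w\mathbf 1\{w\le m\}]+2u$. Lemma C.2 applied to $\nu'$ gives

$$J(\nu)-\mathbb E[Z]\le7\,\mathbb E_\nu[\min\{1,w/m\}]\le7(v/m)^{\bar\epsilon}.$$

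Since $\mathbb E[f(\tau_k)]=\mathbb E[J(\pi_k)]$, Lemma C.1 gives the first bound.

For the second, let $L'=\log(2/\delta)$. Choose $z_1\in[0,1]$ with $\phi(z_1)=L'$, or $z_1=0$ if $\phi(0)<L'$. Then $Z\ge z_1$ with probability at least $1-\delta/2$. By Hölder's inequality and $(J-z_1)_+\le1$,

$$J(\nu)-z_1\le\mathbb E_{\nu_b}[w\,(J-z_1)_+]\le\big(v\,\mathbb E_{\nu_b}[(J-z_1)_+]\big)^{\frac\epsilon{1+\epsilon}}\le(vL'/m)^{\frac\epsilon{1+\epsilon}}.$$

Combine this with Lemma C.1 and one side of (H) at level $L'$. □

*Proof of Corollary 4.2.* Work on the event of Lemma A.2. The third stage is reached only if $m<K$, and then $m\ge\sqrt{KL}$ by Lemma A.1.

Since $\phi(J_b-L/m)\ge L$, we have $Z\ge J_b-L/m$ with probability at least $1-e^{-L}$. By Lemma C.1 and (H), every partial sum of $J_b-J(\pi_k)$ in the third stage is then at most

$$m+KL/m+\sqrt{KL/2}\le3m.$$

The second stage has saved at least this amount. The total failure probability is at most $(KN+K+3)e^{-L}\le\delta$.

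On the event of Lemma A.2, the first stage costs at most $7m$ and the second at most $4m$. By Thm. 4.1, the third has conditional expected regret at most $m+7K(v/m)^{\bar\epsilon}\le m+7Kr_K\le8m$. Outside that event, the regret is at most $K$. □

*Proof of Theorem 4.3.* Let $A=256m$ and $\omega=2^{-10}(v/m)^{\epsilon/(1+\epsilon)}$. The parameters are $0$ and the pairs $(a,\pm1)$ for $a\in[A]$. The baseline is distributed as in App. B.1.

The class consists of the point mass at 0 and, for each $a$, the hyperpolicy with mass $\omega$ on $(a,+1)$ and $1-\omega$ on 0. Each member satisfies

$$\mathbb E_\nu[w_\nu^\epsilon]\le2^\epsilon+\omega(4A\omega)^\epsilon\le v^\epsilon.$$

Returns are Bernoulli. In $\mathcal M_0$, parameter 0 has mean $1/2$ and all others have mean $3/8$. In $\mathcal M_a$, the means of $(a,+1)$ and $(a,-1)$ change to $5/8$ and $1/8$. All instances have $J_b=7/16$. Defining $n_a$ and $\tilde n_a$ as in App. B.1, we have

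$$R(K)=\tfrac18\sum_a\tilde n_a\ \text{ in }\mathcal M_0,\qquad R(K)\ge\tfrac18(K\omega-\tilde n_a)\ \text{ in }\mathcal M_a.$$

(a) The proof of Lemma B.1 uses only the first identity. Apply it with $S=1$, $\gamma=1/8$ and $t=1/2$, so that $R_0=m$. For some $a$, the event $\{n_a=0,\ \tilde n_a\le1/2\}$ has probability at least $5/8$ in $\mathcal M_0$. The two instances differ only on $(a,\pm1)$, so this event has the same probability in $\mathcal M_a$. On it, $R(K)\ge K\omega/8-1$.

(b) If $\mathbb E_0[R(K)]>K\omega$, there is nothing to prove. Otherwise $\sum_a\mathbb E_0[n_a]\le8K\omega$, so some $a$ has $\mathbb P_0(n_a\ge1)\le8K\omega/A=\omega/32$. This probability is the same in $\mathcal M_a$, where therefore $\mathbb E[\tilde n_a]=\mathbb E[n_a]\le K\omega/32$. It follows that $\mathbb E[R(K)]\ge K\omega/16$ in $\mathcal M_a$. □
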